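# THE SHAPES OF REGULARIZED SOLUTION PATHS AND THE UNIVERSALITY OF THE HUBERIZED LASSO

Claude

*Autonomous unpublished manuscript*

We study the inverse of the path-following problem for $\hat\beta(\lambda)=\arg\min_\beta L(\beta)+\lambda J(\beta)$. Rosset and Zhu [*Ann. Statist.* **35** (2007) 1012–1030] showed that "almost quadratic" losses, such as Huber's, have polygonal $\ell_1$-regularized paths. We determine which polygons occur. For the $\ell_1$ norm, or any polyhedral seminorm, a polygon is the path of some differentiable convex loss exactly when it satisfies a separation condition that can be checked by linear programming. Every such polygon is already a path of Huber's loss on a data set of linear size, whose design can be taken orthonormal. An almost quadratic loss is universal in this sense if and only if it has a linear piece. Universality concerns the curve and fails for its parametrization by $\lambda$. We also show that, with $p$ fixed, the worst-case number of pieces of the Huberized LASSO path is of exact order $n^p$.

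*Key words and phrases.* Huber loss, $\ell_1$-norm penalty, path complexity, solution paths, universality.

## 1. Introduction

A regularized fit is commonly summarized by a plot of its coefficients as the penalty is relaxed. In this paper we ask what such a plot can look like. The ingredients are:

- A convex loss $L:\mathbb R^p\to\mathbb R$. In regression, $L(\beta)=\sum_{i=1}^n l(y_i-\mathbf x_i^\top\beta)$ for a data set $(X,\mathbf y)$.
- A polyhedral seminorm $J(\beta)=\max_{\sigma\in B}\sigma^\top\beta$, where $B=-B$ is a polytope. The main case is $J(\beta)=\|\beta\|_1$, with $B=[-1,1]^p$. The $\ell_\infty$ norm, discrete total variation and penalties that exempt an intercept are also of this form.

The solution path is

$$\hat\beta(\lambda)=\arg\min_{\beta\in\mathbb R^p}L(\beta)+\lambda J(\beta),\qquad\lambda\ge0.\tag{1}$$

For the LASSO [15], where $l(r)=r^2$ and $J$ is the $\ell_1$ norm, the path is piecewise linear [5, 10]. Rosset and Zhu [13] extended this to *almost quadratic* losses. By this we mean nonconstant, nonnegative, convex and differentiable functions $l$ that are piecewise quadratic with finitely many knots. Their leading example is the Huberized LASSO, which combines the $\ell_1$ penalty with Huber's loss [8],

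$$l(r)=\begin{cases}r^2,&|r|\le t,\\ 2t|r|-t^2,&|r|>t,\end{cases}\tag{2}$$

for a fixed $t>0$. They follow its path by a small modification of the LASSO algorithm, and one might expect the paths to be only slightly more varied than those of the LASSO. We will see that they are as varied as convexity permits.

Earlier work on what paths can do has concentrated on extreme examples. Mairal and Yu [9] showed that the LASSO has $(3^p+1)/2$ pieces in the worst case, and [7] gives exponentially long paths for support vector machines. Bolte and Pauwels [3] interpolate nested planar convex sets to obtain a smooth convex function whose ridge path has infinite length. Inverse theorems are known in neighboring subjects. Afriat [1] characterized the finite sets of consumer choices that maximize some concave utility, and [4] realizes sufficiently regular self-contracted curves as gradient flows of convex functions. These interpolation results build an abstract function to suit the example. Here the loss (2) is fixed and only the data may be chosen. We know of no earlier characterization of the paths of (1).

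We address three questions:

1. Which polygons are solution paths? Section 2 derives a separation condition that holds for every differentiable convex loss. Section 3 shows that it is sufficient, and that Huber's loss alone realizes every polygon satisfying it.
2. Where does this universality stop? Section 4 shows that it holds for exactly those almost quadratic losses that have a linear piece. It also shows that the values of $\lambda$ along the curve cannot always be matched.
3. How many pieces can $n$ observations produce? Section 5 gives the answer $(n/p)^p$, up to a factor $C^p$. The $O(n)$ behavior observed in [13] thus has no worst-case counterpart, even for two predictors.

## 2. Admissible polygons

Recall that $\partial J(\beta)=\{\sigma\in B:\sigma^\top\beta=J(\beta)\}$. For differentiable $L$, a point $\beta$ solves (1) if and only if

$$-\nabla L(\beta)\in\lambda\,\partial J(\beta).\tag{3}$$

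A *polygon* is a sequence $\Gamma=(v_0,\dots,v_m)$ in $\mathbb R^p$, with $m\ge1$, $J(v_0)=0$ and $v_{k-1}\ne v_k$. We assume that $J$ is affine on each edge $[v_{k-1},v_k]$, which can be arranged by adding vertices.

We say that $L$ *draws* $\Gamma$ if (1) has a unique solution for every $\lambda\ge0$, and there are $\lambda_0>\dots>\lambda_m=0$ such that:

- $\hat\beta(\lambda)=v_0$ for $\lambda\ge\lambda_0$, and $\hat\beta(\lambda_k)=v_k$ for all $k$;
- $\hat\beta$ maps $[\lambda_k,\lambda_{k-1}]$ homeomorphically onto $[v_{k-1},v_k]$.

Thus $\Gamma$ records the usual plot of the coefficients against $J(\hat\beta)$.

We call $\Gamma$ *admissible* if for each $k=0,\dots,m-1$ there is $\sigma_k\in B$ with

$$\sigma_k^\top v_j=J(v_j)\qquad\text{for all vertices with }|j-k|\le1,\tag{4}$$

$$\sigma_k^\top v_j>J(v_k)\qquad\text{for all }j>k.\tag{5}$$

In words, the penalty ball through $v_k$ has a supporting hyperplane at $v_k$ whose normal is a subgradient of $J$ on the adjacent edges, and the rest of the polygon lies strictly beyond this hyperplane.

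**PROPOSITION 1.** *If a differentiable convex loss draws $\Gamma$, then $\Gamma$ is admissible.*

PROOF. For $\lambda>0$ put $\sigma(\lambda)=-\nabla L(\hat\beta(\lambda))/\lambda$. This is continuous in $\lambda$ and belongs to $\partial J(\hat\beta(\lambda))$. Let $\lambda_k<\lambda<\lambda_{k-1}$. The function $J(\beta)-\sigma(\lambda)^\top\beta$ is nonnegative and affine on $[v_{k-1},v_k]$ and vanishes at an interior point, so it vanishes on the whole edge. By continuity, $\sigma_k=\sigma(\lambda_k)$ satisfies (4).

Uniqueness of the solutions gives

$$L(v_k)+\lambda_kJ(v_k)<L(v_{k+1})+\lambda_kJ(v_{k+1}),$$

$$L(v_{k+1})+\lambda_{k+1}J(v_{k+1})<L(v_k)+\lambda_{k+1}J(v_k).$$

Adding these shows that $J(v_{k+1})>J(v_k)$, and the second then shows that $L(v_{k+1})<L(v_k)$. For $j>k$, convexity now yields

$$0>L(v_j)-L(v_k)\ge-\lambda_k\sigma_k^\top(v_j-v_k),$$

which is (5). $\square$

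Admissibility implies that $J$ increases strictly along $\Gamma$, but it is a stronger requirement. For the $\ell_1$ penalty and $j>k$, it implies

$$2\sum_{i:\ v_{j,i}v_{k,i}<0}|v_{j,i}|<\|v_j\|_1-\|v_k\|_1.$$

That is, the coefficients that have reversed sign carry less than half of the growth in norm. The polygon $(0,0),(1,0),(0,2),(0,3),(-2,2)$ has increasing norm and violates this inequality.

We also need the forward result of [13] in a quantitative form. The counting argument is the one used for the LASSO in [9]. Here and below we use a standard fact: if finite convex functions converge pointwise to a finite convex function with a unique minimizer, then their minimizers converge to it.

**LEMMA 2.** *Let $J$ be the $\ell_1$ norm, and let $L$ be convex and differentiable, with a unique solution of (1) for each $\lambda\ge0$. Suppose $\mathbb R^p$ is covered by $N$ convex sets on each of which $\nabla L$ is affine. Then the path has at most $3^pN$ linear pieces. Unless the path is identically zero, $L$ draws a polygon.*

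PROOF. Suppose $\hat\beta(\lambda)$ and $\hat\beta(\mu)$ lie in the same one of the $N$ sets and have the same sign vector. Each convex combination of these points then satisfies (3) at the corresponding combination of $\lambda$ and $\mu$. Hence $[0,\infty)$ is a union of at most $3^pN$ intervals, on each of which $\hat\beta$ is affine with constant signs. The path is continuous, and it vanishes exactly when $\lambda\ge\|\nabla L(0)\|_\infty$. Elsewhere it is one-to-one, because (3) gives $\lambda=\|\nabla L(\hat\beta(\lambda))\|_\infty$. $\square$

## 3. Almost quadratic losses with a linear piece

We now prove the converse of Proposition 1, and then specialize it to the two robust procedures proposed in [13].

### 3.1. Main results

A *linear piece* of $l$ is an interval of positive length on which $l$ is affine. Huber's loss has two maximal ones, and squared error has none.

**THEOREM 3.** *Let $l$ be an almost quadratic loss with a linear piece, for instance (2) with any fixed $t$. For a polygon $\Gamma$ with $m$ edges, the following are equivalent:*

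(a) *Some differentiable convex loss draws $\Gamma$.*

(b) *$\Gamma$ is admissible.*

(c) *There is a data set for which $\sum_i l(y_i-\mathbf x_i^\top\beta)$ draws $\Gamma$.*

*In* (c) *one can take $n=2m+p+1$.*

We first reduce the choice of data to the choice of an *$M$-hinge function*, by which we mean

$$f(\beta)=q(\beta)+\sum_{i=1}^M(a_i^\top\beta-b_i)_+^2,$$

where $q$ is quadratic with positive definite Hessian. Such a function is differentiable and strongly convex.

**LEMMA 4.** *Let $l$ be as in Theorem 3, let $f$ be an $M$-hinge function and let $K\subset\mathbb R^p$ be bounded. There are a data set with $n=M+p+2$ and a constant $c>0$ such that*

$$\sum_i l(y_i-\mathbf x_i^\top\beta)=cf(\beta)+\mathrm{const}\qquad\text{on }K.$$

*The vectors $\mathbf x_i$ sum to zero and can be taken arbitrarily small.*

PROOF. Write $q(\beta)=\beta^\top A\beta+2h^\top\beta+\mathrm{const}$. Applying $A^{1/2}$ to the vertices of a suitably scaled regular simplex gives vectors $c_0,\dots,c_p$ with $\sum c_j=0$ and $\sum c_jc_j^\top=A$. They span $\mathbb R^p$, so $\sum d_jc_j=h$ for some scalars $d_j$. Adding a common constant to the $d_j$ preserves this equation, so we may assume $c_j^\top\beta+d_j>0$ on $K$. Then $q=\sum_j(c_j^\top\beta+d_j)_+^2+\mathrm{const}$ on $K$. After relabeling,

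$$f(\beta)=\sum_{i=1}^{n-1}(a_i^\top\beta-b_i)_+^2+\mathrm{const}\qquad\text{on }K.$$

Since $l$ is nonconstant, nonnegative and differentiable, it has a piece of positive curvature. Some knot $r_0$ therefore separates such a piece from a linear one. Replacing $l(r)$ by $l(-r)$ only changes the sign of the data, so we may assume that for some $\alpha,\delta>0$,

$$l(r_0+r)=l(r_0)+l'(r_0)r+\alpha r_+^2,\qquad|r|\le2\delta.$$

For $\eta>0$ set

$$\mathbf x_i=-\eta a_i,\quad y_i=r_0-\eta b_i\quad(i<n),\qquad \mathbf x_n=-\sum_{i<n}\mathbf x_i,\quad y_n=r_0-\delta.$$

If $\eta$ is small and $\beta\in K$, all residuals lie within $2\delta$ of $r_0$ and the last is at most $r_0$. The linear terms add up to a constant because $\sum_i\mathbf x_i=0$. What remains is $\alpha\eta^2f(\beta)+\mathrm{const}$. $\square$

A strict local minimizer of a convex function is its unique global minimizer. So if $K$ is a neighborhood of the path of $f$, the data in Lemma 4 have the same path as $f$, with $\lambda$ multiplied by $c$.

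PROOF OF THEOREM 3. Clearly (c) implies (a), and (a) implies (b) by Proposition 1. Assume (b). By Lemma 4 it suffices to find a $(2m-1)$-hinge function that draws $\Gamma$. We build it backward from $v_m$, so that each new hinge leaves the later part of the path undisturbed.

*Subdividing the edges.* For $k=1,\dots,m-1$, use (5) to choose an interior point $v_k'$ of $[v_{k-1},v_k]$ so close to $v_{k-1}$ that

$$\sigma_{k-1}^\top v_j>J(v_k')\qquad\text{for all }j\ge k.\tag{6}$$

Put $M=2m-1$ and

$$(z_0,\dots,z_M)=(v_0,v_1',v_1,\dots,v_{m-1}',v_{m-1},v_m).$$

Let $\tau_i=\sigma_k$ when $z_i$ is $v_k$ or $v_k'$, and let $\tau_M=\sigma_{m-1}$. By (4), $\sigma_k$ is a subgradient of $J$ throughout the edges adjacent to $v_k$. Hence

$$\tau_{i-1},\tau_i\in\partial J(z)\qquad\text{for all }z\in[z_{i-1},z_i].\tag{7}$$

We claim that, for $1\le i\le M$ and all $j$,

$$\operatorname{sgn}\tau_{i-1}^\top(z_j-z_i)=\operatorname{sgn}(j-i).\tag{8}$$

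By (7), $\tau_{i-1}^\top z_i=J(z_i)$. For $j<i$ we have $\tau_{i-1}^\top z_j\le J(z_j)<J(z_i)$. For $j>i$ there are two cases:

- If $z_i=v_k$, then $\tau_{i-1}=\sigma_k$. The point $z_j$ is a convex combination of $v_k,\dots,v_m$ with positive weight on a vertex after $v_k$, so (5) applies.
- If $z_i=v_k'$, then $\tau_{i-1}=\sigma_{k-1}$. The point $z_j$ is a convex combination of $v_k,\dots,v_m$, so (6) applies.

*Adding the hinges.* Start with $f_M(\beta)=\frac12\|\beta-v_m\|_2^2$ and $\mu_M=0$. For $i=M,\dots,1$, choose $\mu_{i-1}>\mu_i$ so large that the vector

$$a_i=\mu_{i-1}\tau_{i-1}+\nabla f_i(z_{i-1})\tag{9}$$

satisfies

$$\operatorname{sgn}a_i^\top(z_j-z_i)=\operatorname{sgn}(j-i)\qquad\text{for all }j.\tag{10}$$

This is possible by (8). Then define

$$f_{i-1}(\beta)=f_i(\beta)+\frac{\big(a_i^\top(z_i-\beta)\big)_+^2}{2\,a_i^\top(z_i-z_{i-1})}.\tag{11}$$

The denominator is positive by (10). The gradient of the new term is $-a_i$ at $z_{i-1}$, and it is zero at $z_j$ for all $j\ge i$. By induction, the $M$-hinge function $f=f_0$ satisfies

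$$-\nabla f(z_i)=\mu_i\tau_i,\qquad i=0,\dots,M.$$

*Checking optimality.* By (10), the argument of each hinge changes sign along $\Gamma$ only at one of the points $z_i$. So $\nabla f$ is affine on each segment $[z_{i-1},z_i]$. At $z=(1-\theta)z_{i-1}+\theta z_i$ we get, using (7) and the convexity of $\partial J(z)$,

$$-\nabla f(z)=(1-\theta)\mu_{i-1}\tau_{i-1}+\theta\mu_i\tau_i\in\lambda\,\partial J(z),\qquad\lambda=(1-\theta)\mu_{i-1}+\theta\mu_i.$$

Finally, $J(v_0)=0$ and $B=-B$ give $\partial J(v_0)=B$. Thus $-\nabla f(v_0)=\mu_0\tau_0\in\lambda\,\partial J(v_0)$ for all $\lambda\ge\mu_0$. The solutions are unique by strong convexity, and so $f$ draws $\Gamma$. $\square$

Choosing multipliers one at a time, each large relative to its predecessors, is a device familiar from inductive proofs of Afriat's theorem [6]. The hinges (11) make it work along the whole curve, and with a loss that is a sum over observations. The proof gives a procedure that inverts path following.

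**ALGORITHM 1.** Producing data from a polygon.

1. For each $k<m$, find $\sigma_k\in B$ satisfying (4) and (5). If there is none, stop: no differentiable convex loss draws $\Gamma$.
2. Subdivide the edges as in (6).
3. For $i=M,\dots,1$, increase $\mu_{i-1}$ until (9) satisfies (10), and add the hinge (11).
4. Convert $f_0$ into observations by Lemma 4.

### 3.2. Computational considerations

Step 1 consists of $m$ separate linear programs in $p+1$ variables. Each maximizes the smallest slack in (5), subject to (4) and $\sigma_k\in B$.

The sample size in Theorem 3 is of the right order when $m\ge p\ge2$. For the $\ell_1$ penalty, the admissible polygons with $v_1,\dots,v_m$ in the open positive orthant form a nonempty open subset of $\mathbb R^{mp}$ (take all $\sigma_k=\mathbf 1$). When no two consecutive edges are collinear, the vertices are a semialgebraic function of the $n(p+1)$ entries of the data. Such a function cannot increase dimension. Hence almost every polygon in this set requires $n\ge mp/(p+1)$.

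### 3.3. The Huberized LASSO for regression

In this subsection $J$ is the $\ell_1$ norm. On an orthonormal design the LASSO is soft thresholding, so its coefficients are monotone and never leave the model. For the Huberized LASSO, orthonormality imposes no restriction on the shape.

**COROLLARY 5.** *Fix $t>0$ in (2).*

(i) *Every admissible polygon is drawn by the Huberized LASSO on a design with centered orthonormal columns and $n=2m+2p+2$.*

(ii) *A polygon in the nonnegative orthant is drawn by the Huberized LASSO if and only if its coordinate sum is strictly increasing. In particular, any finite sequence of nonempty sets of variables in which neighbors differ by one variable is the sequence of nonempty active sets of some path.*

(iii) *Every polygonal curve in $\mathbb R^p$ that starts at the origin, even one that crosses itself, is traced by the first $p$ coefficients of a Huberized LASSO path with $p+1$ predictors.*

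PROOF. (i) In Lemma 4 take the rows so small that $I-X^\top X$ is positive definite. Append $p+1$ rows that sum to zero and have Gram matrix $I-X^\top X$, as in the proof of that lemma. Give them responses so large that their residuals exceed $t$ on $K$. Their total loss is then constant on $K$.

(ii) Take $\sigma_k=\mathbf 1$ for all $k$. For the second statement, assign to each set two consecutive vertices with that support, and scale the vertices to have increasing sums.

(iii) Subdivide the curve so that each edge lies in a closed orthant. List every vertex twice, obtaining $w_0,w_1,\dots$, and put $v_k=(w_k,kR)$ with $R>2\max_j\|w_j\|_1$. The points $w_{k-1},w_k,w_{k+1}$ lie on one edge, hence in a closed orthant with some sign vector $s$. Then $\sigma_k=(s,1)$ satisfies (4). It satisfies (5) because, for $j>k$,

$$\sigma_k^\top v_j\ge jR-\|w_j\|_1>kR+\|w_k\|_1.\qquad\square$$

The curved paths of other losses, such as the logistic, give nothing new in the limit. To show this we use the Moreau envelope of a maximum $\Phi$ of finitely many affine functions,

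$$\Phi_\delta(\beta)=\min_\gamma\ \Phi(\gamma)+\|\beta-\gamma\|_2^2/(2\delta).$$

It is convex, differentiable and quadratic on each of finitely many polyhedra covering $\mathbb R^p$ ([12], Theorem 2.26 and Proposition 12.30). It converges uniformly to $\Phi$ as $\delta\to0$, since $\Phi$ is Lipschitz.

**COROLLARY 6.** *Let $L$ be any finite convex function for which (1) has a unique solution $\hat\beta(\lambda)$ for each $\lambda\ge0$. For every $\varepsilon>0$ there are a Huberized LASSO path $\hat\beta_H$ and an increasing homeomorphism $\phi$ of $[0,\infty)$ such that*

$$\sup_{\lambda\ge0}\|\hat\beta_H(\phi(\lambda))-\hat\beta(\lambda)\|_2<\varepsilon.$$

PROOF. Take the maximum of supporting affine functions of $L$ at the first $k$ points of a dense sequence. Replace it by a Moreau envelope within $1/k$ of it, and add $\|\beta\|_2^2/k$. The resulting functions $L_k$ are strongly convex and satisfy the hypotheses of Lemma 2. They converge to $L$ pointwise, hence locally uniformly.

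The gradients $\nabla L_k(0)$ are bounded, so the paths of $L$ and of all $L_k$ vanish beyond a common value $\Lambda$. Along any sequence $\lambda^{(k)}\to\lambda$ in $[0,\Lambda]$, the minimizers of $L_k+\lambda^{(k)}J$ and of $L+\lambda^{(k)}J$ both converge to $\hat\beta(\lambda)$. The paths of $L_k$ therefore converge uniformly to that of $L$.

Fix a large $k$. If the path of $L_k$ is identically zero, take $X=I$ and $\mathbf y=0$. Otherwise $L_k$ draws a polygon. By Theorem 3 the Huberized LASSO draws the same polygon, and $\phi$ matches the two parametrizations. $\square$

### 3.4. The Huberized squared hinge loss for classification

For classification the loss is $\sum_i l(y_i\mathbf x_i^\top\beta)$ with $y_i=\pm1$. The squared hinge is $l(r)=(1-r)_+^2$. Its Huberized version in [13] continues it linearly to the left of a knot $t$. There is no longer a real response with which to place a knot, but repeated observations can take its place. We again allow any polyhedral seminorm $J$.

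**PROPOSITION 7.** *The squared hinge loss draws every admissible polygon on some data set. So does its Huberized version, for any fixed $t\le-1$.*

PROOF. Only the products $y_i\mathbf x_i$ matter, so take all $y_i=1$. The proof of Theorem 3 works with any strongly convex quadratic $f_M$ minimized at $v_m$. Choose

$$2f_M(\beta)=(1-\rho v_m^\top\beta)^2+\sum_{j=1}^p\big\{(1-\varepsilon\beta_j)^2+(1+\varepsilon\beta_j)^2\big\},$$

where $\rho>0$ is small and $2\varepsilon^2=\rho(1-\rho\|v_m\|_2^2)$. Then $\nabla f_M(v_m)=0$. Near $\Gamma$, the function $2f_M$ is the loss of $2p+1$ observations with margins in $(-1,1)$.

For large $\mu_{i-1}$, twice the hinge in (11) equals $W(1-\mathbf x^\top\beta)_+^2$, where

$$\mathbf x=\frac{a_i}{a_i^\top z_i},\qquad W=\frac{(a_i^\top z_i)^2}{a_i^\top(z_i-z_{i-1})}.$$

As $\mu_{i-1}\to\infty$, the weight $W$ tends continuously to infinity and $\mathbf x\to\tau_{i-1}/J(z_i)$. We can therefore choose $\mu_{i-1}$ arbitrarily large with $W$ an integer, and use $W$ copies of $\mathbf x$. The margin $\mathbf x^\top z_j$ is at least $1$ for $j\ge i$. For $j<i$ its limit is at least $-J(z_j)/J(z_i)>-1$. So for large $\mu_{i-1}$ all margins exceed $-1$ near $\Gamma$, and both losses agree there with $2f_0$. $\square$

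### 3.5. Simple example: $p=2$

Consider the $\ell_1$ penalty and the polygon

$$(0,0),\ (1,0),\ (1,1),\ (3,0),\ (4,0),\ (4,1).$$

The second variable enters, leaves and returns with the same sign, which no LASSO path with unique solutions can do. Here all $\sigma_k=\mathbf 1$, and four hinges suffice:

$$\begin{aligned}2f(\beta)={}&(\beta_1-4)^2+(\beta_2-1)^2+(9-2\beta_1-\beta_2)_+^2+3(4-\beta_1-2\beta_2)_+^2\\&+6(6-2\beta_1-3\beta_2)_+^2+24(3-2\beta_1-\beta_2)_+^2.\end{aligned}$$

The gradient is affine on each edge. At the six vertices, $-\nabla f$ takes the values

$$(250,214),\ (122,122),\ (30,30),\ (10,10),\ (2,2),\ (0,0).$$

So $f$ draws the polygon, with breakpoints $\lambda=250,122,30,10,2$. Lemma 4 turns it into a Huberized LASSO problem with eight observations.

## 4. Two limits of universality

In this section $J$ is the $\ell_1$ norm, and our examples use two coefficients. Put $s_1=\beta_1+\beta_2$ and $s_2=\beta_2-\beta_1$, and write $[s_1,s_2]$ for the point with these coordinates. Then $\|\beta\|_1=\max(|s_1|,|s_2|)$. Let $Q_1=\{s_1>|s_2|\}$ and $Q_2=\{s_2>|s_1|\}$. These are adjacent open quadrants, and in $Q_k$ condition (3) reads $\nabla L=-\lambda\nabla s_k$.

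Call a polygon *turning* if $s_1$ increases strictly along it, and its vertices after the origin consist of:

- some points of $Q_1$;
- then two points of the half-axis $s_1=s_2>0$;
- then some points of $Q_2$, with $s_2$ continuing to increase strictly.

A turning polygon is admissible. Take $\sigma_k=\nabla s_1$ up to and including the first vertex on the half-axis, and $\sigma_k=\nabla s_2$ afterward.

### 4.1. Losses without a linear piece

Huber's loss owes its robustness to its linear pieces. A linear piece is also exactly what universality requires.

**THEOREM 8.** *Let $p\ge2$. An almost quadratic loss draws every admissible polygon, on suitable data, if and only if it has a linear piece.*

PROOF. One direction is Theorem 3. Suppose $l$ has no linear piece. Then all difference quotients of $l'$ lie in some interval $[h,\kappa h]$ with $h>0$. Put $R=1+\sqrt\kappa$ and consider the turning polygon

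$$0,\ [2R,0],\ [2R+1,R],\ [3R,3R],\ [4R,4R],\ [5R,7R],\ [6R,7R+1],$$

with any further coefficients equal to zero. Suppose that some data set draws it. Write $e_1=[1,0]$ and $e_2=[0,1]$.

The second edge lies in $Q_1$ and has direction $d=e_1+Re_2$. Across this edge $\nabla L$ changes by $Hd$, where

$$H=\sum_ih_i\mathbf x_i\mathbf x_i^\top,\qquad h\le h_i\le\kappa h.$$

By (3), the first two components of this change form a positive multiple of $\nabla s_1$. Thus $e_2^\top Hd=0$ and $d^\top Hd>0$. Since $e_1=d-Re_2$,

$$e_1^\top He_1=d^\top Hd+R^2e_2^\top He_2>R^2e_2^\top He_2.$$

It follows that $R^2\|Xe_2\|_2^2<\kappa\|Xe_1\|_2^2$.

The last edge lies in $Q_2$ and has direction $Re_1+e_2$. The same argument gives $R^2\|Xe_1\|_2^2<\kappa\|Xe_2\|_2^2$. Adding the two inequalities contradicts $R^2>\kappa$. $\square$

### 4.2. The values of the regularization parameter

Theorem 3 prescribes the curve, and leaves the values $\lambda_k$ to the construction. This freedom is necessary, even if every observation may have its own convex loss.

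**THEOREM 9.** *There is a differentiable, strongly convex, piecewise quadratic loss $L$ on $\mathbb R^2$, with path $\hat\beta(\lambda)$, that has the following property. There is no function*

$$\tilde L(\beta)=\sum_{i=1}^n l_i(\mathbf x_i^\top\beta),\qquad l_i:\mathbb R\to\mathbb R\text{ convex},$$

*such that $\hat\beta(\lambda)$ minimizes $\tilde L+\lambda\|\cdot\|_1$ for every $\lambda>0$.*

PROOF. Popoviciu's inequality [11] states that every convex $g:\mathbb R\to\mathbb R$ satisfies

$$g(a)+g(b)+g(c)+3g\Big(\frac{a+b+c}3\Big)\ge2\Big\{g\Big(\frac{a+b}2\Big)+g\Big(\frac{b+c}2\Big)+g\Big(\frac{a+c}2\Big)\Big\}.\tag{12}$$

Summing over $i$ shows that $\tilde L$ satisfies (12) for all $a,b,c\in\mathbb R^2$. General convex functions of two variables need not satisfy it [2]. We construct a path that reveals such a failure.

Let $\Phi=\max(120-3s_1,\ 80-2s_1,\ -s_2)$ and

$$w_1=[30,-29],\quad w_2=[38,10],\quad w_3=[39,0],\quad w_4=[49,19],\quad w_5=[95,100].$$

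Note that $w_3=(w_1+w_2+w_4)/3$. The maximum in $\Phi$ is attained only by the first function at $w_1,w_2,w_3$, only by the second at $w_4$, and only by the third at $w_5$.

The polygon $0,w_1,w_2,w_3,w_4,[60,60],[70,70],w_5$ is turning, so some hinge function $f$ draws it. Put $L=\Phi_\delta+\delta f$. For small $\delta$, the envelope $\Phi_\delta$ has the same gradient as $\Phi$ at the five points. Hence $-\nabla L$ is a positive multiple of $\nabla s_1$ at $w_1,\dots,w_4\in Q_1$, and of $\nabla s_2$ at $w_5\in Q_2$. By (3), all five points lie on the path of $L$, at positive values of $\lambda$.

Suppose that $\tilde L$ exists. The functions $\min(L+\lambda J)$ and $\min(\tilde L+\lambda J)$ are concave in $\lambda>0$, and both have $J(\hat\beta(\lambda))$ as a supergradient. They therefore differ by a constant, which we may take to be zero. It follows that $\tilde L(w_j)=L(w_j)$ for all $j$. Since $J$ is differentiable at $w_j$, optimality also shows that $\nabla L(w_j)$ is a subgradient of $\tilde L$ there. Thus $\tilde L\ge T_j$, where $T_j$ is the tangent plane of $L$ at $w_j$. Inequality (12) for $\tilde L$ now gives

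$$\begin{aligned}&L(w_1)+L(w_2)+L(w_4)+3L(w_3)\\&\qquad\ge2\Big\{T_1\Big(\frac{w_1+w_2}2\Big)+T_4\Big(\frac{w_2+w_4}2\Big)+T_5\Big(\frac{w_1+w_4}2\Big)\Big\}.\end{aligned}$$

As $\delta\to0$, the left side tends to $30+6-18+9=27$ and the right side tends to $2(18-7+5)=32$. For small $\delta$ this is a contradiction. $\square$

By Lemma 2 and Theorem 3, the Huberized LASSO does draw the same polygon as this $L$. So the shape of a path cannot reveal whether its loss comes from a linear model, whereas the parametrized path sometimes can.

## 5. The number of linear pieces

Rosset and Zhu [13] report that their algorithm typically takes $O(n)$ steps. Their heuristic explanation allows $O(n)$ knot crossings in total. Theorem 3 spends two observations on each edge, but special polygons can be drawn much more cheaply, because one knot can be crossed many times.

Let $P(n,p)$ be the largest number of linear pieces of $\lambda\mapsto\hat\beta(\lambda)$, among Huberized LASSO problems with $n$ observations, $p$ predictors and unique solutions.

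**THEOREM 10.** *For $p\ge2$ and $n\ge4p$,*

$$\Big\lfloor\frac n{2p}\Big\rfloor^p\le P(n,p)\le\Big(\frac{6en}p\Big)^p.$$

For fixed $p$ the order is thus $n^p$, whereas the LASSO bound $(3^p+1)/2$ does not grow with $n$. The lower bound composes sawtooth functions, an idea also used to count linear regions of deep networks [14]. The task here is to impose the composition through a convex loss.

PROOF. The $2n$ knot hyperplanes divide $\mathbb R^p$ into at most $\sum_{j\le p}\binom{2n}j\le(2en/p)^p$ closed cells. The gradient of the loss is affine on each cell, and Lemma 2 gives the upper bound. For the lower bound put $N=\lfloor n/(2p)\rfloor\ge2$.

*A sawtooth from hinges.* Let $T:[0,1]\to[0,1]$ interpolate linearly the values $0,1,0,1,\dots$ at the points $i/N$. Let $T_k$ be the affine function that agrees with $T$ on $[k/N,(k+1)/N]$. For $1\le i<N$ write

$$\xi_i=Nu-i,\qquad\zeta_i=(-1)^{i-1}\big(w-T(i/N)\big),$$

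and define

$$G(u,w)=(w-Nu)^2+\sum_{i=1}^{N-1}2^{i-1}\big\{(3\xi_i+\zeta_i)_+^2-8(\xi_i)_+^2\big\}.$$

We have $(w-T_{i-1}(u))^2=(\zeta_i-\xi_i)^2$ and $(w-T_i(u))^2=(\zeta_i+\xi_i)^2$. Also,

$$(3\xi_i+\zeta_i)^2-8\xi_i^2=2(\zeta_i+\xi_i)^2-(\zeta_i-\xi_i)^2.$$

On the graph of $T$ we have $|\zeta_i|\le|\xi_i|$, so $3\xi_i+\zeta_i$ has the sign of $\xi_i$. Near a point of the graph with $k/N<u<(k+1)/N$, the sum therefore telescopes to

$$G(u,w)=2^k\big(w-T_k(u)\big)^2.\tag{13}$$

By continuity, $\nabla G=0$ on the entire graph.

Now substitute $-(\xi_i)_+^2=(-\xi_i)_+^2-\xi_i^2$. This writes $G$ as a sum of $2(N-1)$ squared hinges with positive weights and one quadratic. The second-order part of that quadratic is at least $w^2/2-Cu^2$, for some $C=C(N)>0$.

*Composing the sawteeth.* Use the affine coordinates $u_1=\sum_j\beta_j-2p$ and $u_j=\beta_j-1$ for $j\ge2$. All coefficients $\beta_j$ are positive on the cube $u\in[0,1]^p$. For $0<\delta<1/(2C)$, the function

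$$f=(u_1-2)^2+\sum_{j=2}^p\delta^{j-1}G(u_{j-1},u_j)$$

has a positive definite quadratic part, so it is a $2(p-1)(N-1)$-hinge function.

Consider the curve $u_j=T(u_{j-1})$, $j\ge2$, for $0\le u_1\le1$. On it, $-\nabla_\beta f=(4-2u_1)\mathbf 1$. By (3), this curve is the part of the path of $f$ with $2\le\lambda\le4$. Along it, $u_p$ sweeps across $[0,1]$ exactly $N^{p-1}$ times.

*Adding knots to be crossed.* The curve crosses the $N$ hyperplanes $u_p=h/(N+1)$, $h=1,\dots,N$, a total of $N^p$ times. At a crossing, none of $u_1,\dots,u_{p-1}$ is a multiple of $1/N$, since otherwise $u_p\in\{0,1\}$. By (13), each crossing lies in an open ball on which $f$ is quadratic. We take the ball so small that it lies in the positive orthant and meets only one of the $N$ hyperplanes.

Choose $N^p$ disjoint closed intervals of $\lambda$, one for each crossing. On each, the path should stay in the corresponding ball, and begin and end strictly on opposite sides of the hyperplane. Put

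$$f_\varepsilon=f+\varepsilon\sum_{h=1}^N\Big(u_p-\frac h{N+1}\Big)_+^2.$$

As $\varepsilon\to0$, the path of $f_\varepsilon$ converges to that of $f$ uniformly on these intervals. So for small $\varepsilon>0$ it has the same two properties on each interval.

Suppose it were affine on one of them. In the equation $\nabla f_\varepsilon=-\lambda\mathbf 1$, every term would then be affine in $\lambda$, except for a nonzero vector multiple of $(u_p-h/(N+1))_+$. That term is not affine, because its argument is affine and changes sign. Hence each interval contains a breakpoint in its interior.

The path of $f_\varepsilon$ is bounded, so Lemma 4 realizes it with

$$2(p-1)(N-1)+N+p+2=2pN-N-p+4\le n$$

observations. Any remaining observations are given $\mathbf x_i=0$. $\square$

## 6. Conclusion

Giving the loss a linear piece changes the path algorithm very little, but it changes the set of possible paths completely. Two consequences are worth separating:

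- Any property of the shape of an $\ell_1$ path that is preserved under uniform limits, and holds for the Huberized LASSO on all data, holds for every finite convex loss with unique solutions. Conditions (4) and (5) are the complete list of constraints on polygonal paths of differentiable convex losses.
- Conditions on $X^\top X$ alone, such as orthonormality, cannot restrict the shape of a Huberized LASSO path. Guarantees of monotonicity must use further information, such as the behavior of the residuals.

Our constructions are worst-case ones, and they do not conflict with the short paths seen on real data in [13]. It remains open to characterize the parametrized paths of the Huberized LASSO. Theorem 9 shows that the answer must involve inequalities beyond convexity. It would also be interesting to know which shapes can be drawn when only a small fraction of the residuals may ever leave the quadratic part of the loss.

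## References

[1] Afriat, S. N. (1967). The construction of utility functions from expenditure data. *Internat. Econom. Rev.* **8** 67–77.

[2] Bencze, M., Niculescu, C. P. and Popovici, F. (2010). Popoviciu's inequality for functions of several variables. *J. Math. Anal. Appl.* **365** 399–409.

[3] Bolte, J. and Pauwels, E. (2022). Curiosities and counterexamples in smooth convex optimization. *Math. Program.* **195** 553–603.

[4] Durand-Cartagena, E. and Lemenant, A. (2019). Self-contracted curves are gradient flows of convex functions. *Proc. Amer. Math. Soc.* **147** 2517–2531.

[5] Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle regression. *Ann. Statist.* **32** 407–499.

[6] Fostel, A., Scarf, H. E. and Todd, M. J. (2004). Two new proofs of Afriat's theorem. *Econom. Theory* **24** 211–219.

[7] Gärtner, B., Jaggi, M. and Maria, C. (2012). An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.* **3** 168–195.

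[8] Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

[9] Mairal, J. and Yu, B. (2012). Complexity analysis of the Lasso regularization path. In *Proc. 29th International Conference on Machine Learning*.

[10] Osborne, M. R., Presnell, B. and Turlach, B. A. (2000). A new approach to variable selection in least squares problems. *IMA J. Numer. Anal.* **20** 389–403.

[11] Popoviciu, T. (1965). Sur certaines inégalités qui caractérisent les fonctions convexes. *An. Şti. Univ. "Al. I. Cuza" Iaşi Secţ. I a Mat.* **11B** 155–164.

[12] Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer, Berlin.

[13] Rosset, S. and Zhu, J. (2007). Piecewise linear regularized solution paths. *Ann. Statist.* **35** 1012–1030.

[14] Telgarsky, M. (2016). Benefits of depth in neural networks. In *Proc. 29th Conference on Learning Theory* 1517–1539.

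[15] Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B* **58** 267–288.
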